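\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\FF}{\mathbb F}
\newcommand{\cF}{\mathcal F}
\newcommand{\cU}{\mathcal U}
\newcommand{\cS}{\mathcal S}
\newcommand{\cR}{\mathcal R}
\newcommand{\cB}{\mathcal B}
\newcommand{\e}{\varepsilon}
\newcommand{\Th}{\Theta}
\newcommand{\vt}{\vartheta}
\newcommand{\one}{\mathbf 1}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
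\allowdisplaybreaks

\title{\bf Weak Closed-Loop Solvability at a Single Initial Pair for Stochastic
Linear Quadratic Problems with Regime Switching or Random Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract.}
Earlier theorems on the equivalence of open-loop and weak closed-loop solvability for stochastic linear quadratic (LQ) problems assume that optimal controls exist from all initial pairs. We remove this assumption. For a convex, possibly degenerate, finite-horizon problem with random coefficients, we construct one affine state feedback that represents the optimal control of least norm from every initial pair at which an optimal control exists. Conversely, a solution of the closed-loop system is optimal provided that the regularized feedback laws converge in $L^2$ to its control along it. An example shows that this proviso cannot be dropped. The gain is a square-integrable process times the pseudo-inverse of a bounded matrix process, with bounds that do not depend on the cost. When the coefficients are driven by an irreducible finite Markov chain, the gain is a deterministic function of time and regime. If such a problem is solvable at all initial pairs, the closed-loop system is uniquely solvable, and the gain is singular exactly on a compact well-ordered set of times common to all regimes. This yields an exact criterion for weak closed-loop solvability with locally square-integrable gains. Contrary to a theorem of Wen, Li and Xiong, that property does not follow from open-loop solvability.

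\medskip
\noindent{\bf Key words:} stochastic LQ control, regime switching, random coefficients, open-loop solvability, weak closed-loop solvability, singular feedback.

\medskip
\noindent{\bf AMS subject classifications.} 93E20, 49N10, 49N35.

\section{Introduction}

LQ control began with Kalman \cite{Kal} and Wonham \cite{Won}. Chen, Li and Zhou \cite{CLZ} found that a stochastic LQ problem can be well posed with an indefinite control weight, and Ait Rami, Moore and Zhou \cite{AMZ} introduced a generalized Riccati equation for this case. For systems whose coefficients switch according to a Markov chain, see Ji and Chizeck \cite{JC}.

Sun, Li and Yong \cite{SLY} showed that the existence of optimal controls is strictly weaker than the existence of an optimal feedback with square-integrable gain. Zhang, Li and Xiong \cite{ZLX} developed the corresponding theory under regime switching. To recover a feedback in the remaining cases, Wang, Sun and Yong \cite{WSY} introduced weak closed-loop strategies. Wen, Li and Xiong \cite[Theorem 4.4]{WLX} state that a regime switching problem is open-loop solvable if and only if it has an optimal feedback that is square-integrable away from the terminal time. In both \cite{WSY} and \cite{WLX}, optimal controls are assumed to exist from \emph{every} initial pair. There are versions for mean-field systems \cite{SW} and for partial information \cite{LWXZ}.

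For random coefficients, feedback representations are known under positivity of the weights \cite{Tang} or uniform convexity of the cost \cite{SXY,WLXZ,DWXZ}. L\"u, Wang and Zhang \cite{LWZ} characterize the existence of an optimal feedback by a Riccati equation. Without uniform convexity, Zhang, Yang and Meng \cite{ZYM} recently obtained a Riccati equation with a measure term for the value, under a uniform quadratic lower bound. They also show that the regularized controls converge when an optimal control exists. Our subject is the feedback form of this limit.

We now formulate the problem. Let $(\Omega,\cF,\FF,\PP)$ satisfy the usual conditions, and let $W$ be a one-dimensional $\FF$-Brownian motion. The filtration is otherwise arbitrary. An \emph{initial pair} $(\tau,\xi)$ consists of a stopping time $\tau\le T$ and $\xi\in L^2(\cF_\tau;\R^n)$. Let $\cU=L^2_\FF(0,T;\R^m)$, and let $\cU_\tau$ be the subspace of controls that vanish before $\tau$. For $u\in\cU_\tau$ the state equation is
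\begin{equation}\label{state}
dX=(AX+Bu+b)\,ds+(CX+Du+\sigma)\,dW\quad\text{on }[\tau,T],\qquad X(\tau)=\xi,
\end{equation}
and the cost is
\begin{align*}
J(\tau,\xi;u)=\E\Big[&\ip{GX(T)+2g}{X(T)}\\
&+\int_\tau^T\big(\ip{QX+2q}{X}+2\ip{SX}{u}+\ip{Ru+2\rho}{u}\big)ds\Big].
\end{align*}

\noindent{\bf Problem (SLQ).} Given $(\tau,\xi)$, minimize $J(\tau,\xi;\cdot)$ over $\cU_\tau$.

\medskip
Setting $b,\sigma,g,q,\rho$ equal to zero gives the homogeneous Problem (SLQ)$^0$, with cost $J^0$. When the matrix coefficients are functions of time and of a Markov chain $\alpha$, we speak of {\bf Problem (M-SLQ)}, as in \cite{WLX}. Its initial pairs are written $(t,x,i)$, where $\alpha(t)=i$.

Even when all initial pairs are solvable, the gains allowed in \cite{WLX} do not suffice.

\begin{example}\label{ex1}
Let $T=1$ and $n=m=1$, and consider
\[
dX(s)=\one_{[0,1/2]}(s)u(s)\,ds,\qquad J=\E|X(1)|^2 .
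\]
For $t<1/2$ the constant control $-x/(1/2-t)$ has cost zero. For $t\ge1/2$ every control is optimal. Now take a feedback $u=\Th(s,\alpha(s))X+v$ that is square-integrable on $[0,1/2]$. The terminal states reached from $X(0)=1$ and $X(0)=0$ differ by $\exp\int_0^{1/2}\Th(s,\alpha(s))ds\neq0$. They cannot both vanish, so the feedback is not optimal.
\end{example}

Thus \cite[Theorem 4.4]{WLX} fails as stated. The proof of \cite[Proposition 4.2]{WLX} extracts a finite subcover from intervals $[t,t+\Delta_t]$, which are not neighbourhoods of their left endpoints. The current arXiv version of \cite{WSY} uses a wider definition: the gain is merely measurable, and the closed-loop system must have a solution with square-integrable control. Example \ref{ex1} does not contradict that version, and we take the measurable class from it.

The question we address is this: \emph{is there one feedback that works from all the initial pairs at which an optimal control exists, when nothing is assumed about the others, and how singular must it be?} The feedback has to be the same for all these pairs, since for a single pair one could take a zero gain. Our results are as follows.

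\begin{enumerate}[(1)]
\item Under the integrability conditions (H1), (H2) and the convexity condition (H3) below, such a feedback $(\Th^*,v^*)$ exists. The problem is solvable at a given pair if and only if the closed-loop system has a solution from that pair which is consistent with the regularized feedbacks (Theorem \ref{main}). The value may be $-\infty$ at other pairs.
\item The gain has the form $\Th^*=\Gamma Z^\dagger$. Here $0\le Z\le I$, the range of $Z$ describes the solvable states of the homogeneous problem, and $\E\int_0^T|\Gamma|^2ds$ is bounded independently of the cost.
\item For Problem (M-SLQ) the gain is deterministic in each regime. With measurable gains, the equivalence holds at each initial time separately (Theorem \ref{fixed}).
\item Under the hypotheses of \cite[Theorem 4.4]{WLX}, the closed-loop system has exactly one solution. We identify the times at which the gain must be singular, and determine when the conclusion of that theorem holds (Theorem \ref{global}).
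\end{enumerate}

We use the regularization of \cite{SLY,WSY,WLX}. Reading a gain off a matrix of optimal trajectories is the method of \cite{Tang,SXY}, and averaging that matrix is an idea of \cite{WSY,WLX}. Here the matrix need not be invertible. For deterministic time-invariant singular problems, feedback on a subspace of initial states is classical \cite{HS,WKS}. The main new steps are the use of a completion-of-squares bound along the \emph{unregularized} optimal trajectory, and a submartingale inequality for $Z$.

Section 2 fixes the assumptions and definitions. Section 3 treats a single initial pair, and Section 4 specializes to regime switching. The examples in Section 5 show that the results are sharp in several respects.

\section{Preliminaries}

For a matrix $L$, we write $|L|$ for its Frobenius norm, $|L|_{\rm op}$ for its operator norm, $\cR(L)$ for its range and $L^\dagger$ for its Moore--Penrose inverse. The standard basis of $\R^n$ is $e_1,\dots,e_n$. For processes, the norm $\|\cdot\|$ and the inner product are those of $L^2(ds\times d\PP)$. The terms ``a.e.''\ and ``in measure'' refer to the same measure. States and controls are set to zero before their initial time.

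The coefficient processes are progressively measurable, $G$ and $g$ are $\cF_T$-measurable, and $G,Q,R$ are symmetric. The following two conditions are in force throughout.

\medskip
\noindent{\bf(H1)} There are a deterministic $\kappa\in L^1(0,T)$ and a constant $d$ such that $|A|+|B|^2+|C|^2\le\kappa$ and $|D|\le d$. Moreover, $\E(\int_0^T|b|ds)^2+\|\sigma\|^2<\infty$.

\medskip
\noindent{\bf(H2)} $G$ and $R$ are bounded, and $|Q|+|S|^2$ is dominated by a deterministic integrable function. Moreover, $\E|g|^2+\E(\int_0^T|q|ds)^2+\|\rho\|^2<\infty$.

\medskip
The next lemma is the standard consequence of the Burkholder--Davis--Gundy and Gronwall inequalities.

\begin{lemma}\label{sde}
Equation \eqref{state} has a unique solution, and
\[
\E\sup_{\tau\le s\le T}|X(s)|^2\le K_0\Big(\E|\xi|^2+\|u\|^2+\E\Big(\int_0^T|b|ds\Big)^2+\|\sigma\|^2\Big),
\]
where $K_0$ depends only on $\int_0^T\kappa\,ds$ and $d$.
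\end{lemma}

For $w\in\cU$, let $Y^w$ be the state of Problem (SLQ)$^0$ from $(0,0)$ with control $w$. By Lemma \ref{sde}, $J^0(0,0;w)=\ip{Mw}{w}$ for a bounded self-adjoint operator $M$ on $\cU$. The convexity condition is

\medskip
\noindent{\bf(H3)} $M\ge0$.

\begin{remark}\label{convex}
Suppose that an optimal control exists at some pair $(t,\xi)$ with $t$ deterministic. Then $\ip{Mw}{w}\ge0$ on $\cU_t$, since this is the second-order term of $J(t,\xi;\cdot)$. So (H3) holds automatically once $[0,T]$ is replaced by $[t,T]$.
\end{remark}

Problem (M-SLQ) is defined by the following additional condition.

\medskip
\noindent{\bf(M)} $\alpha$ is a homogeneous irreducible Markov chain with respect to $\FF$, independent of $W$, with finite state space $\cS$ and generator $(\lambda_{ij})$. The coefficients $A,B,C,D,Q,S,R$ are deterministic Borel functions of $(s,\alpha(s))$, $G$ is a function of $\alpha(T)$, and $B$ is bounded.

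\medskip
This covers the setting of \cite{WLX}. We give $\alpha(0)$ full support, so that $\PP_{t,i}=\PP(\,\cdot\,|\,\alpha(t)=i)$ is always defined. The problem at $(t,x,i)$ is posed under $\PP_{t,i}$. Up to a positive factor and an additive constant in the cost, it is Problem (SLQ) at $(\tau,x)$, where $\tau=t$ on $\{\alpha(t)=i\}$ and $\tau=T$ elsewhere.

\begin{definition}[Open-loop]
The problem is \emph{solvable at} an initial pair if the cost has a minimizer there. Problem (M-SLQ) is \emph{open-loop solvable} if it is solvable at every $(t,x,i)$.
\end{definition}

\begin{definition}[Feedback]
A \emph{strategy} is a progressively measurable pair $(\Th,v)$ with values in $\R^{m\times n}\times\R^m$. A \emph{solution of its closed-loop system} from $(\tau,\xi)$ is a solution $X$ of \eqref{state} whose control $u\in\cU_\tau$ satisfies $u=\Th X+v$ a.e.\ on $[\tau,T]$. We call $u$ an \emph{outcome} of the strategy. Under (M), the gain is \emph{Markovian} if it is a deterministic Borel function $\Th(s,\alpha(s))$.
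\end{definition}

\begin{definition}[Closed-loop and weak closed-loop]\label{weak}
Problem (M-SLQ) is \emph{weakly closed-loop solvable in the sense of} \cite{WLX} if the following holds for each $t<T$. There is a strategy with Markovian gain which has an optimal outcome from every $(t,x,i)$, and for which $\Th(\cdot,j)$, $j\in\cS$, and $v$ are square-integrable on $[t,T']$ for all $T'<T$. The problem is \emph{closed-loop solvable} if this holds with $T'=T$.
\end{definition}

In \cite{WLX} a strategy is compared only with other strategies. This gives the same notion, because each control $u$ is the outcome of $(0,u)$.

\section{Open-Loop Solvability: Feedback at a Single Initial Pair}

We assume (H3) in this section. For $\e\ge0$ put $J_\e(\tau,\xi;u)=J(\tau,\xi;u)+\e\|u\|^2$, and let $V_\e(\tau,\xi)$ be its infimum. We first recall a known fact; see \cite[Theorem 3.1]{WSY} and \cite[Theorem 3.3]{WLX}.

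\begin{lemma}\label{tik}
Fix $(\tau,\xi)$. For $\e>0$, $J_\e$ has a unique minimizer $u_\e$, and $\|u_\e\|$ is nondecreasing as $\e\downarrow0$. The problem is solvable at $(\tau,\xi)$ if and only if $\sup_{\e>0}\|u_\e\|<\infty$. In that case $u_\e$ converges in $\cU$ to the optimal control $u_0$ of least norm.
\end{lemma}

\begin{proof}
Write $J=\ip{M_\tau u}{u}+2\ip{f}{u}+\text{const}$, where $M_\tau\ge0$ is the compression of $M$ to $\cU_\tau$ and $f\in\cU_\tau$. Then $u_\e=-(M_\tau+\e)^{-1}f$, so $\|u_\e\|^2=\int(\lambda+\e)^{-2}d\mu(\lambda)$ with $\mu$ the spectral measure of $f$. This is bounded exactly when $f\in\cR(M_\tau)$, that is, when a minimizer exists. The convergence follows by dominated convergence.
\end{proof}

For $\e\ge0$, we call $u_\e$ together with its state $X_\e$ the \emph{$\e$-extremal} from $(\tau,\xi)$. For $\e=0$ it exists only at solvable pairs. Extremals of Problem (SLQ)$^0$ are called \emph{homogeneous}.

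\begin{lemma}\label{ext}
Let $\e\ge0$.
\begin{enumerate}[\rm(a)]
\item If $\tau'\ge\tau$ is a stopping time, the restriction to $[\tau',T]$ of an $\e$-extremal from $\tau$ is an $\e$-extremal.
\item The difference of two $\e$-extremals from $\tau$ is a homogeneous $\e$-extremal. The homogeneous $\e$-extremals from $\tau$ form a vector space, and the one with zero initial state is zero.
\item Let $(X,u)$ be a homogeneous $\e$-extremal from $\tau$, let $t\in[0,T]$, and let $c\in L^\infty(\cF_t;\R)$ vanish on $\{\tau>t\}$. Then $(cX,cu)$, restricted to $[t,T]$, is a homogeneous $\e$-extremal from $t$.
\end{enumerate}
Part {\rm(a)} and the first assertion of {\rm(b)} also hold for arbitrary optimal pairs.
\end{lemma}

\begin{proof}
For $w\in\cU_\tau$ put
\[
\cB(X,u;w)=\E\Big[\ip{GX(T)+g}{Y^w(T)}+\int_\tau^T\big(\ip{QX+S^\top u+q}{Y^w}+\ip{SX+Ru+\rho}{w}\big)ds\Big].
\]
By convexity, $u$ minimizes $J_\e$ if and only if $\cB(X,u;w)+\e\ip uw=0$ for all $w\in\cU_\tau$. For $\e=0$, a minimizer has least norm if and only if it is orthogonal to $\cU_\tau\cap\ker M$. These conditions give (a), (b) and the last assertion.

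For (c), let $w\in\cU_t$. Then $cw\in\cU_\tau$ and $Y^{cw}=cY^w$. In the homogeneous case we therefore have $\cB(cX,cu;w)=\cB(X,u;cw)$ and $\ip{cu}{w}=\ip{u}{cw}$. Also $\ip{M(cw)}{cw}=\ip{Mw}{c^2w}$, so $w\in\ker M$ implies $cw\in\ker M$. Hence both conditions pass to $(cX,cu)$.
\end{proof}

\begin{proposition}\label{rep}
For each $\e\ge0$ there is a strategy $(\Th_\e,v_\e)$ such that $u=\Th_\e X$ a.e.\ for every homogeneous $\e$-extremal, and $u=\Th_\e X+v_\e$ a.e.\ on $[\tau,T]$ for every $\e$-extremal from any $\tau$.
\end{proposition}

\begin{proof}
\emph{Step 1: finitely many extremals.} Take homogeneous $\e$-extremals from times $\tau_1,\dots,\tau_N$. Let $\Phi$ and $U$ be the matrices whose columns are their states and controls. We claim that
\begin{equation}\label{ker}
\ker\Phi(s)\subseteq\ker U(s)\quad\text{a.e.}
\end{equation}
Put $H(s)=\diag(\one_{\{\tau_j\le s\}})\,(I-\Phi(s)^\dagger\Phi(s))$. By our convention on times before $\tau_j$, we have $\Phi H=0$ and $UH=U(I-\Phi^\dagger\Phi)$. Fix $s$. By Lemma \ref{ext}(b) and (c), the columns of $(\Phi(r)H(s),U(r)H(s))$, $r\in[s,T]$, are homogeneous extremals with zero initial state. They therefore vanish. Thus, for each $s$, almost surely,
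\[
\Big(p\int_s^{s+1/p}U(r)dr\Big)H(s)=0\quad\text{for all integers }p\ge1\text{ with }s+1/p\le T.
\]
Fubini's theorem and pathwise Lebesgue differentiation give $U(s)H(s)=0$ a.e. This is \eqref{ker}.

\emph{Step 2: the gain.} Choose an increasing sequence of finite families $(\Phi_k,U_k)$ along which $\E\int_0^T\rank\Phi_k\,ds$ tends to its supremum over all finite families. By \eqref{ker}, $L_k=U_k\Phi_k^\dagger$ satisfies $L_k\Phi_k=U_k$ a.e. It also vanishes on $\cR(\Phi_k)^\perp$. The ranges $\cR(\Phi_k)$ increase, so they stabilize at each $(s,\omega)$. Hence $L_k$ is eventually constant a.e. Let $\Th_\e$ be its limit where it exists, and zero elsewhere.

Let $(X,u)$ be any homogeneous extremal. Adjoining it to the families cannot increase the limit of the integrated ranks. By monotone convergence, at almost every point we have $X=\Phi_kc$ for all large $k$ and some vector $c$. Applying \eqref{ker} to the enlarged family gives $u=U_kc=L_kX$. Therefore $u=\Th_\e X$ a.e.

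\emph{Step 3: the affine term.} Let $(X,u)$ and $(X',u')$ be $\e$-extremals from $\tau$ and $\tau'$. By Lemma \ref{ext} and Step 2,
\begin{equation}\label{overlap}
u-\Th_\e X=u'-\Th_\e X'\quad\text{a.e.\ on }[\tau\vee\tau',T].
\end{equation}
Choose a sequence of $\e$-extremals $(X^k,u^k)$, from times $\tau^k$, for which the union of the stochastic intervals $[\tau^k,T]$ has maximal measure. Up to a null set, this union contains the interval of every $\e$-extremal. Put $v_\e=u^k-\Th_\e X^k$ on $[\tau^k,T]\setminus\bigcup_{j<k}[\tau^j,T]$, and $v_\e=0$ outside the union. The assertion now follows from \eqref{overlap}.
\end{proof}

We write $(\Th^*,v^*)=(\Th_0,v_0)$. The next lemma replaces completion of squares and needs no Riccati equation. Its proof decomposes a control along a chain of subspaces, as in triangular factorization \cite{GK}.

\begin{lemma}\label{two}
Let $0<\e\le1$, and let $X$ be the state from $(\tau,\xi)$ with control $u\in\cU_\tau$. Then $z=(u-\Th_\e X-v_\e)\one_{[\tau,T]}$ satisfies
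\begin{equation}\label{twosided}
\e\|z\|^2\le J_\e(\tau,\xi;u)-V_\e(\tau,\xi)\le4(\|M\|+1)\|z\|^2 .
\end{equation}
The same holds for Problem {\rm(SLQ)}$^0$, with $v_\e$ replaced by zero.
\end{lemma}

\begin{proof}
Equip $\cU$ with the equivalent Hilbert norm $[w]^2=\ip{(M+\e)w}{w}$. Orthogonality in this proof refers to this norm. With $w=u-u_\e$, the middle term of \eqref{twosided} is $[w]^2$, and $z=w-\Th_\e Y^w$.

Let $0=\tau_0\le\tau_1\le\cdots$ be stopping times that tend to $T$, and put $I_l=[\tau_l,\tau_{l+1})$. Let $w^l$ equal $w$ before $\tau_l$, and afterwards the control of the homogeneous $\e$-extremal from $(\tau_l,Y^w(\tau_l))$. By the first-order condition, $w^l$ is orthogonal to $\cU_{\tau_l}$. So $w-w^l$ is the projection of $w$ onto $\cU_{\tau_l}$. These spaces decrease to $\{0\}$. Hence the differences $\delta_l=w^{l+1}-w^l$ are mutually orthogonal, and $[w]^2=\sum_l[\delta_l]^2$.

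Put $\hat\delta_l=\delta_l\one_{I_l}$. Since $\delta_l$ is orthogonal to $\cU_{\tau_{l+1}}$, and this space contains $\hat\delta_l-\delta_l$, we have $[\delta_l]\le[\hat\delta_l]$. Consequently
\begin{equation}\label{blocks}
\e\sum_l\|\hat\delta_l\|^2\le[w]^2\le(\|M\|+1)\sum_l\|\hat\delta_l\|^2 .
\end{equation}
On $I_l$ we have $w^{l+1}=w$ and $w^l=\Th_\e Y^{w^l}$. Therefore
\begin{equation}\label{delta}
\hat\delta_l=z+\Th_\e Y^{\hat\delta_l}\quad\text{a.e.\ on }I_l .
\end{equation}

For the lower bound, take a deterministic grid of mesh $h$. Lemma \ref{sde} and \eqref{blocks} give
\[
\Big\|\sum_lY^{\hat\delta_l}\one_{I_l}\Big\|^2\le hK_0\e^{-1}[w]^2 .
\]
By \eqref{delta}, $\sum_l\hat\delta_l\to z$ in measure as $h\to0$. Fatou's lemma yields $\e\|z\|^2\le[w]^2$. The same argument applies to the homogeneous problem.

Apply this lower bound to the homogeneous problem from $(0,e_j)$ with $u=0$. It shows that $\|\Th_\e\Phi\|<\infty$, where $\Phi$ is the fundamental matrix of the uncontrolled equation. Since $\Phi$ is continuous and invertible, $\int_0^T|\Th_\e|^2ds<\infty$ almost surely.

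For the upper bound we may therefore take
\[
\tau_l=T\wedge\inf\Big\{s:\int_0^s|\Th_\e|^2dr\ge\frac{l}{4K_0}\Big\}.
\]
Lemma \ref{sde} gives $\|\Th_\e Y^{\hat\delta_l}\one_{I_l}\|\le\frac12\|\hat\delta_l\|$. By \eqref{delta}, $\|\hat\delta_l\|\le2\|z\one_{I_l}\|$. Inserting this in \eqref{blocks} completes the proof.
\end{proof}

\begin{remark}\label{unique}
For $0<\e\le1$ the pair $(\Th_\e,v_\e)$ is unique a.e. Indeed, the state matrix of the homogeneous $\e$-extremals from $(0,e_j)$ solves a linear equation whose gain is pathwise square-integrable, so it is invertible. This determines $\Th_\e$, and the $\e$-extremal from $(0,0)$ then determines $v_\e$.
\end{remark}

We next measure the energy that an optimal control needs. For $t\in[0,T]$ and $\e>0$, let $U^t_\e$ be the control matrix of the homogeneous $\e$-extremals from $(t,e_j)$, $1\le j\le n$. Put
\[
\Pi_\e(t)=\E\Big[\int_t^T(U^t_\e)^\top U^t_\e\,ds\,\Big|\,\cF_t\Big].
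\]
By Lemma \ref{ext}, the homogeneous $\e$-extremal from $(t,\xi)$ has $\|u_\e\|^2=\E\ip{\Pi_\e(t)\xi}{\xi}$ for bounded $\xi$. The map $\xi\mapsto u_\e$ is bounded on $L^2$. Hence $\Pi_\e(t)$ is bounded and the identity holds for all $\xi\in L^2(\cF_t;\R^n)$. By Lemma \ref{tik}, $\Pi_\e(t)$ increases as $\e\downarrow0$. With $\gamma=2+2d^2$, define
\[
\pi(t,x)=\lim_{k\to\infty}\ip{\Pi_{1/k}(t)x}{x}\in[0,\infty],\qquad
Z(t)=\lim_{k\to\infty}\big(I+\gamma\Pi_{1/k}(t)\big)^{-1}.
\]
Passing to resolvents is the usual way to handle an increasing limit of quadratic forms \cite{Sim}. Clearly $0\le Z\le I$ and $Z(T)=I$. By Lemma \ref{tik} and monotone convergence,
\begin{equation}\label{energy}
\text{(SLQ)}^0\text{ is solvable at }(t,\xi)\iff\E\,\pi(t,\xi)<\infty,\quad\text{and then }\|u_0\|^2=\E\,\pi(t,\xi).
\end{equation}
For $L>0$ we have $\ip{L^{-1}x}{x}=\sup_y\{2\ip xy-\ip{Ly}{y}\}$. Interchanging two suprema gives
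\[
|x|^2+\gamma\pi(t,x)=\sup_y\{2\ip xy-\ip{Z(t)y}{y}\}.
\]
Thus $\pi(t,x)<\infty$ exactly when $x\in\cR(Z(t))$. Moreover,
\begin{equation}\label{dual}
\ip{Z(t)y}{y}\ge|y|^2-|x-y|^2-\gamma\pi(t,x),\quad\text{with equality for }x=Z(t)y .
\end{equation}

\begin{proposition}\label{sub}
Let $K_1=4(K_0+1)$ and $t\le r\le T$, and let $y$ be bounded and $\cF_t$-measurable. The homogeneous $0$-extremal $(X,u)$ from $(t,Z(t)y)$ exists, and
\begin{equation}\label{subm}
\E\int_t^r|u|^2ds\le\E\ip{(Z(r)-Z(t))y}{y}+K_1\E|y|^2\int_t^r\kappa\,ds .
\end{equation}
In particular, $Z(t)+K_1\big(\int_0^t\kappa\,ds\big)I$ is a bounded matrix submartingale.
\end{proposition}

\begin{proof}
Put $\xi=Z(t)y$. By \eqref{dual}, $|\xi|^2+\gamma\pi(t,\xi)=\ip{Z(t)y}{y}\le|y|^2$. So the extremal exists by \eqref{energy}, and $\E\sup|X|^2\le K_0\E|y|^2$. Lemma \ref{ext}(a) and \eqref{energy} give
\[
\E\int_t^r|u|^2ds=\E\,\pi(t,\xi)-\E\,\pi(r,X(r)).
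\]
Use the equality in \eqref{dual} at time $t$, and the inequality at time $r$ with $x=X(r)$. This gives
\[
\E\ip{(Z(r)-Z(t))y}{y}\ge\gamma\,\E\int_t^r|u|^2ds-\big(\E|X(r)-y|^2-\E|\xi-y|^2\big).
\]
By It\^o's formula, the last bracket is the expected integral over $[t,r]$ of
\[
2\ip{X-y}{AX+Bu}+|CX+Du|^2\le2\kappa(|X|+|y|)^2+(\gamma-1)|u|^2 .
\]
Since $\E(|X(s)|+|y|)^2\le2(K_0+1)\E|y|^2$, we obtain \eqref{subm}. For the last assertion take $y=x\one_F$ with $x\in\R^n$ and $F\in\cF_t$.
\end{proof}

We choose a version of $Z$ by the regularization theorem for submartingales \cite[Section 1.3]{KS}. Almost every path has one-sided limits everywhere along the dyadic points of $[0,T]$, and the two limits agree except at countably many times. Also $Z(s+)=Z(s)$ almost surely at each continuity point $s<T$ of $\E\tr Z(\cdot)$, hence outside a countable deterministic set. Replacing $Z(s)$ by $Z(s+)$ at these points gives a progressively measurable version. If $s_{(k)}$ denotes the largest point $lT2^{-k}\le s$, then
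\begin{equation}\label{dyadic}
Z(s_{(k)})\to Z(s)\quad\text{a.e.}
\end{equation}

\begin{definition}
A solution $X$ of the closed-loop system of $(\Th^*,v^*)$ from $(\tau,\xi)$ is \emph{consistent} if
\[
\lim_{\e\downarrow0}\E\int_\tau^T\big|(\Th_\e X+v_\e)-(\Th^*X+v^*)\big|^2ds=0 .
\]
\end{definition}

We come to the main result.

\begin{theorem}\label{main}
Let {\rm(H1)--(H3)} hold. The strategy $(\Th^*,v^*)$, which does not depend on the initial pair, has the following properties.
\begin{enumerate}[\rm(i)]
\item Problem {\rm(SLQ)} is solvable at $(\tau,\xi)$ if and only if the closed-loop system has a consistent solution from $(\tau,\xi)$.
\item The outcome of every consistent solution is optimal. At a solvable pair, the optimal control $u_0$ of least norm is such an outcome, and
\begin{equation}\label{rate}
\E\int_\tau^T|u_0-\Th_\e X_0-v_\e|^2ds\le\|u_0\|^2-\|u_\e\|^2,\qquad 0<\e\le1 .
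\end{equation}
\item $\Th^*=\Gamma Z^\dagger$ a.e., where $\Gamma=\Th^*Z$ is the limit in measure of $\Th_\e Z$ as $\e\downarrow0$, and
\begin{equation}\label{bound}
\E\int_0^T|\Gamma|^2ds\le n\Big(1+K_1\int_0^T\kappa\,ds\Big).
\end{equation}
The right side does not depend on the cost functional.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) and (ii). Let the problem be solvable at $(\tau,\xi)$. By Proposition \ref{rep}, $X_0$ solves the closed-loop system. Since $J(u_0)\le J(u_\e)$,
\[
J_\e(u_0)-V_\e=J_\e(u_0)-J_\e(u_\e)\le\e\big(\|u_0\|^2-\|u_\e\|^2\big).
\]
The lower bound in \eqref{twosided} gives \eqref{rate}. Its right side tends to zero by Lemma \ref{tik}, so $X_0$ is consistent.

Conversely, let $X$ be a consistent solution with outcome $u$. For any $u'\in\cU_\tau$, the upper bound in \eqref{twosided} gives
\[
J(u)\le J_\e(u)\le J(u')+\e\|u'\|^2+4(\|M\|+1)\,\E\int_\tau^T|u-\Th_\e X-v_\e|^2ds .
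\]
Letting $\e\downarrow0$ shows that $u$ is optimal.

(iii) Let $(X,u)$ be a homogeneous $0$-extremal. By Lemma \ref{ext}(c) and \eqref{energy}, $X(s)\in\cR(Z(s))$ almost surely for each $s$. By its construction, $\Th^*$ vanishes on the orthogonal complement of the span of countably many such states. Hence $\Th^*=\Th^*ZZ^\dagger$ a.e.

Fix $k$ and put $t_l=lT2^{-k}$. On $[t_l,t_{l+1})$, let $\Phi^k$ and $U^k$ be the state and control matrices of the homogeneous $0$-extremals from $(t_l,Z(t_l)e_j)$, $1\le j\le n$. Then $U^k=\Th^*\Phi^k$ a.e. Sum \eqref{subm} over $j$ and $l$. The terms in $Z$ telescope, and we get
\[
\|\Th^*\Phi^k\|^2=\|U^k\|^2\le n\Big(1+K_1\int_0^T\kappa\,ds\Big).
\]
For $s\in[t_l,t_{l+1})$, the state equation and Lemma \ref{sde} give
\[
\E|\Phi^k(s)-Z(t_l)|^2\le K\int_{t_l}^{t_{l+1}}\big(\kappa+\E|U^k|^2\big)dr,
\]
with $K$ independent of $k$ and $l$. Integrating in $s$ and summing over $l$, we obtain $\E\int_0^T|\Phi^k(s)-Z(s_{(k)})|^2ds=O(2^{-k})$. By \eqref{dyadic}, $\Phi^k\to Z$ in measure. Fatou's lemma now gives \eqref{bound}.

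It remains to identify the limit. We have $\cR(\Phi^k)\subseteq\cR(Z)$ a.e., and rank is lower semicontinuous. So the complement of $F_k=\{\cR(\Phi^k)=\cR(Z)\}$ has measure tending to zero. On $F_k$,
\[
(\Th_\e-\Th^*)Z=(\Th_\e-\Th^*)\Phi^k\,(\Phi^k)^\dagger Z .
\]
For fixed $k$, \eqref{rate} for the homogeneous problem shows that $(\Th_\e-\Th^*)\Phi^k\to0$ in $L^2$. Thus $\Th_\e Z\to\Th^*Z$ in measure on each $F_k$, and hence on the whole space.
\end{proof}

\section{Weak Closed-Loop Solvability}

We now assume (M), and write $\Lambda=\max_i|\lambda_{ii}|$. Under (H3) the cost $J^0_\e$ is uniformly convex for $\e>0$. By \cite[Theorem 6.3]{ZLX}, in the form used in \cite[Section 3]{WLX}, the system
\[
\dot P_\e+P_\e A+A^\top P_\e+C^\top P_\e C+Q-\hat S_\e^\top\hat R_\e^{-1}\hat S_\e+\sum_j\lambda_{ij}P_\e(s,j)=0,\qquad P_\e(T,i)=G(i),
\]
then has a continuous symmetric solution for which $\hat R_\e=R+\e I+D^\top P_\e D$ is uniformly positive definite. Here $\hat S_\e=B^\top P_\e+D^\top P_\e C+S$, and omitted arguments are $(s,i)$. Put $\Th_\e(s,i)=-\hat R_\e^{-1}\hat S_\e$, which is square-integrable on $[0,T]$. Let $\Pi_\e(s,i)$ solve the linear system
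\begin{multline}\label{lyap}
\dot\Pi_\e+\Pi_\e(A+B\Th_\e)+(A+B\Th_\e)^\top\Pi_\e+(C+D\Th_\e)^\top\Pi_\e(C+D\Th_\e)\\
+\Th_\e^\top\Th_\e+\sum_j\lambda_{ij}\Pi_\e(s,j)=0,\qquad\Pi_\e(T,i)=0 .
\end{multline}

\begin{proposition}\label{markov}
Let {\rm(M)} and {\rm(H3)} hold. For $0<\e\le1$, the processes $\Th_\e$ and $\Pi_\e$ of Section 3 are $\Th_\e(s,\alpha(s))$ and $\Pi_\e(s,\alpha(s))$. The processes $Z$ and $\Th^*$ are also deterministic functions of $(s,\alpha(s))$. For each $i$, the function $Z(\cdot,i)$ is right-continuous and of bounded variation, and $\Th^*(\cdot,i)Z(\cdot,i)\in L^2(0,T)$.
\end{proposition}

\begin{proof}
Completion of squares with $P_\e$ shows that every homogeneous $\e$-extremal satisfies $u=\Th_\e(s,\alpha(s))X$. This identifies $\Th_\e$, by Remark \ref{unique}. For the extremal from $(\tau,\xi)$, It\^o's formula and \eqref{lyap} give
\begin{equation}\label{stopenergy}
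\|u_\e\|^2=\E\ip{\Pi_\e(\tau,\alpha(\tau))\xi}{\xi}.
\end{equation}
This identifies $\Pi_\e$. We may thus take $Z(s)=Z(s,\alpha(s))$, where $Z(s,i)=\lim_{\e\downarrow0}(I+\gamma\Pi_\e(s,i))^{-1}$.

By Theorem \ref{main}(iii), $\Th^*$ is the a.e.\ limit of $\Th_\e ZZ^\dagger$ along a sequence, so it has a Markovian version. The square-integrability follows from \eqref{bound}, because $\PP(\alpha(s)=i)$ is bounded away from zero on $[0,T]$.

For $t\le r$ we have $\E_{t,i}Z(r,\alpha(r))\le Z(r,i)+\Lambda(r-t)I$. By Proposition \ref{sub}, the matrix function $Z(s,i)+\big(\int_0^s(K_1\kappa+\Lambda)dr\big)I$ is therefore nondecreasing. Each of its quadratic forms is a decreasing limit of continuous functions, hence upper semicontinuous. A nondecreasing upper semicontinuous function is right-continuous.
\end{proof}

By \eqref{energy}, $\cR(Z(t,i))$ is the set of all $x$ such that the homogeneous problem is solvable at $(t,x,i)$.

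\begin{theorem}\label{fixed}
Let {\rm(H1)}, {\rm(H2)} and {\rm(M)} hold.
\begin{enumerate}[\rm(i)]
\item Fix $t<T$. Problem {\rm(M-SLQ)} is solvable at $(t,x,i)$ for all $(x,i)$ if and only if one strategy with Markovian gain has an optimal outcome from $(t,x,i)$ for all $(x,i)$.
\item Assume {\rm(H3)}. Suppose that for every $r<T$ and $j\in\cS$, the rank of $Z(\cdot,j)$ is constant on some interval $[r,r+\delta)$. Then the closed-loop system of $(\Th^*,v^*)$ has at most one solution from each $(t,x,i)$. At a solvable pair it has exactly one, whose outcome is $u_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Sufficiency is immediate. For necessity, note that the cost from the deterministic time $t$ splits over the events $\{\alpha(t)=i\}$. So (H3) holds on $[t,T]$, by Remark \ref{convex}. Apply Theorem \ref{main} and Proposition \ref{markov} on that interval.

(ii) Let $Y$ be the difference of two solutions. Let $r$ be the largest deterministic time such that $Y=0$ on $[t,r]$ almost surely, and suppose $r<T$. Right-continuity and constant rank imply that each $Z(\cdot,j)^\dagger$ is bounded on a right neighbourhood of $r$. Hence, for small $\delta>0$,
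\[
\int_r^{r+\delta}\max_j|\Th^*(s,j)|^2ds\le\frac1{2K_0}.
\]
Lemma \ref{sde} gives $\E\sup_{[r,r+\delta]}|Y|^2\le\frac12\E\sup_{[r,r+\delta]}|Y|^2<\infty$. So $Y=0$ on $[r,r+\delta]$, contrary to the choice of $r$. Existence follows from Theorem \ref{main}.
\end{proof}

We turn to the singularities of the gain, assuming (H3) in the next two lemmas. Put
\begin{gather*}
\pi(s,i,x)=\sup_{\e>0}\ip{\Pi_\e(s,i)x}{x},\qquad\varpi(s,i)=\sup_{|x|=1}\pi(s,i,x),\\
\Sigma=\{\vt\in(0,T]:\det Z(\vt-,i)=0\text{ for some }i\in\cS\}.
\end{gather*}
Suppose that $\Phi$ and $U$ are the state and control matrices of optimal pairs of the homogeneous problem from $(t,e_k,i)$, $1\le k\le n$. These need not have least norm. Let $N_s$ be the event that $\alpha=i$ throughout $[t,s]$, and put
\[
\Psi(s)=\E_{t,i}[\Phi(s)\,|\,N_s],\qquad\bar U(s)=\E_{t,i}[U(s)\,|\,N_s].
\]
Under $\PP_{t,i}$, the process $e^{-\lambda_{ii}(s-t)}\one_{N_s}$ is a bounded martingale of finite variation, and $\Phi$ is continuous. The product rule therefore gives
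\begin{equation}\label{mean}
\dot\Psi=A(s,i)\Psi+B(s,i)\bar U,\qquad\Psi(t)=I .
\end{equation}

\begin{lemma}\label{inv}
If $\Psi$ is invertible throughout $[t,r]$, then $\varpi(\cdot,i)$ is bounded on $[t,r]$. Moreover, $\varpi(\cdot,j)\in L^1(t,r)$ for every $j\ne i$ with $\lambda_{ij}>0$.
\end{lemma}

\begin{proof}
The tail of an optimal control is optimal. By Lemma \ref{tik} and \eqref{stopenergy}, every stopping time $\tau$ with values in $[t,T]$ satisfies
\[
\E_{t,i}\,\pi(\tau,\alpha(\tau),\Phi(\tau)e_k)\le c:=\E_{t,i}\int_t^T|U|^2ds .
\]
Take $\tau=s$, restrict to $N_s$ and use Jensen's inequality. This gives $\pi(s,i,\Psi(s)e_k)\le ce^{\Lambda T}$.

Next let $\tau$ be the first jump time of $\alpha$ after $t$, truncated at $T$. The compensation formula and Jensen's inequality give
\[
c\ge\lambda_{ij}\int_t^T\E_{t,i}\big[\one_{N_s}\pi(s,j,\Phi(s)e_k)\big]ds\ge\lambda_{ij}e^{-\Lambda T}\int_t^T\pi(s,j,\Psi(s)e_k)\,ds .
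\]
For every regime $j$ we have $\varpi(s,j)\le|\Psi(s)^{-1}|^2\sum_k\pi(s,j,\Psi(s)e_k)$. Since $\Psi^{-1}$ is bounded on $[t,r]$, both claims follow.
\end{proof}

Let $\beta>0$ be a bound for $|B|$. If $\varpi(t,i)<\infty$, we may form $\Psi$ from the $0$-extremals. Then $\int_t^r|\bar Ux|^2ds\le e^{\Lambda(r-t)}\varpi(t,i)|x|^2$. By \eqref{mean}, the number $\eta=\sup_{[t,r]}|\Psi-I|_{\rm op}$ satisfies
\begin{equation}\label{near}
\eta\le(1+\eta)\int_t^r\kappa\,ds+\beta\big((r-t)e^{\Lambda(r-t)}\varpi(t,i)\big)^{1/2}.
\end{equation}
We deduce that a singularity in one regime forces one in every regime.

\begin{lemma}\label{gap}
If $\vt\in\Sigma$, then $\liminf_{s\uparrow\vt}(\vt-s)\varpi(s,i)\ge\beta^{-2}$ for every $i\in\cS$.
\end{lemma}

\begin{proof}
Suppose that the inequality fails for some $i$. By \eqref{near}, there is $t<\vt$ for which $\eta<1$ on $[t,\vt]$, so $\Psi$ is invertible there. By Lemma \ref{inv}, $\varpi(\cdot,i)$ is bounded on $[t,\vt]$, and $\varpi(\cdot,j)$ is integrable there whenever $\lambda_{ij}>0$. For these $j$ the lower limit is zero, so the argument applies to them as well. By irreducibility, every $\varpi(\cdot,j)$ is bounded on a left neighbourhood of $\vt$. Since $Z\ge(1+\gamma\varpi)^{-1}I$, we conclude that $\vt\notin\Sigma$.
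\end{proof}

The next theorem has the hypotheses of \cite[Theorem 4.4]{WLX} and replaces its conclusion.

\begin{theorem}\label{global}
Let {\rm(H1)}, {\rm(H2)} and {\rm(M)} hold, and let Problem {\rm(M-SLQ)} be open-loop solvable.
\begin{enumerate}[\rm(i)]
\item From every $(t,x,i)$, the closed-loop system of $(\Th^*,v^*)$ has exactly one solution. Its outcome is the optimal control of least norm.
\item The set $\Sigma$ is compact and well-ordered, hence at most countable. If $(t,r]\cap\Sigma=\emptyset$, then $\Th^*(\cdot,i)$ and $v^*$ are square-integrable on $[t,r]$. They are the $L^2$ limits there of $\Th_\e(\cdot,i)$ and $v_\e$.
\item Let $\vt\in\Sigma$, $t<\vt$ and $i\in\cS$. If a strategy with Markovian gain $\Th$ has an optimal outcome from $(t,x,i)$ for every $x$, then $\int_t^\vt|\Th(s,i)|ds=\infty$.
\item The problem is closed-loop solvable if and only if $\Sigma=\emptyset$. It is weakly closed-loop solvable in the sense of \cite{WLX} if and only if $\Sigma\subseteq\{T\}$. The latter holds if and only if, for one regime $i$ (equivalently, for all),
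\begin{equation}\label{test}
\sup_{\e>0}\int_0^{T'}\tr\Pi_\e(s,i)\,ds<\infty\qquad\text{for every }T'<T .
\end{equation}
\end{enumerate}
\end{theorem}

\begin{proof}
Condition (H3) holds by Remark \ref{convex}. By Lemma \ref{ext}(b), the homogeneous problem is solvable at every $(t,x,i)$. Hence $Z(t,i)>0$ for all $(t,i)$, and (i) follows from Theorem \ref{fixed}(ii).

(ii) By right-continuity, each $t<T$ has a right neighbourhood on which all $Z(\cdot,i)$ are uniformly positive. So $\Sigma$ misses some interval $(t,t+\delta)$. Thus every nonempty subset of $\Sigma$ contains its infimum, and $\Sigma$ is at most countable. If $t\in[0,T]\setminus\Sigma$, uniform positivity holds on a full neighbourhood of $t$ in $[0,T]$. So $\Sigma$ is closed.

Let $(t,r]\cap\Sigma=\emptyset$. The values of $Z(\cdot,i)$ on $[t,r]$ and its left limits on $(t,r]$ form a compact set of positive definite matrices. So $Z(\cdot,i)^{-1}$ and $\varpi(\cdot,i)$ are bounded on $[t,r]$, and $\Th^*(\cdot,i)\in L^2(t,r)$ by Proposition \ref{markov}.

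By \eqref{near}, there is $h>0$, independent of $t'\in[t,r]$, such that the matrix $\Psi$ of the $0$-extremals from $(t',i)$ satisfies $|\Psi-I|_{\rm op}\le1/2$ on $[t',(t'+h)\wedge r]$. Apply \eqref{rate} to the homogeneous problem and condition on $N_s$. This gives $(\Th_\e-\Th^*)(\cdot,i)\Psi\to0$ in $L^2$. Finitely many of these intervals cover $[t,r]$, so $\Th_\e(\cdot,i)\to\Th^*(\cdot,i)$ in $L^2(t,r)$.

Finally, let $(X_0,u_0)$ be the $0$-extremal from $(\tau,\xi)=(0,0)$. Then
\[
v^*=u_0-\Th^*X_0,\qquad v_\e-v^*=(\Th_\e X_0+v_\e-u_0)-(\Th_\e-\Th^*)X_0 .
\]
The claims on $v^*$ follow from \eqref{rate} and $\E\sup|X_0|^2<\infty$.

(iii) Subtract a solution with optimal outcome from $x=0$ from such solutions from $x=e_k$. This gives optimal pairs of the homogeneous problem with $U=\Th\Phi$, so that $\bar U=\Th(\cdot,i)\Psi$. Suppose that $\Th(\cdot,i)\in L^1(t,\vt)$. Then \eqref{mean} is a linear equation for $\Psi$ with an integrable coefficient, so $\Psi$ is invertible on $[t,\vt]$. By Lemma \ref{inv}, $\varpi(\cdot,i)$ is bounded there. This contradicts Lemma \ref{gap}.

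(iv) The two characterizations by $\Sigma$ follow from (i)--(iii). If $\Sigma\subseteq\{T\}$, every $\varpi(\cdot,i)$ is bounded on $[0,T']$, which gives \eqref{test}. If $\vt\in\Sigma$ and $\vt<T$, Lemma \ref{gap} gives $\int_0^\vt\varpi(s,i)ds=\infty$ for every $i$. By monotone convergence, \eqref{test} then fails for every $i$.
\end{proof}

\begin{remark}
Suppose, in Theorem \ref{global}, that $B(\cdot,i)=0$ in just one regime $i$. Then \eqref{mean} shows that $\Psi$ is always invertible in that regime. Lemmas \ref{inv} and \ref{gap} give $\Sigma=\emptyset$. For such systems, open-loop solvability already implies closed-loop solvability.
\end{remark}

\section{Examples}

In Example \ref{ex1} we have $\varpi(s,i)=1/(1/2-s)$ for $s<1/2$, and $\Sigma=\{1/2\}$. So the constant in Lemma \ref{gap} is attained. The first example below shows that Theorem \ref{global}(ii) lists all restrictions on $\Sigma$, even for smooth data. It also shows that the power of $Z$ in \eqref{bound} cannot be lowered.

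\begin{example}
Let $\Sigma_0\subset(0,T]$ be nonempty, compact and well-ordered, and let $T_0=\max\Sigma_0$. For $s<T_0$ put $\ell(s)=\min\{\vt\in\Sigma_0:\vt>s\}-s$, and put $\ell=0$ on $[T_0,T]$. Consider
\[
dX=u\,ds,\qquad J=\E\int_t^T\phi(s)\big(\ell(s)u(s)+X(s)\big)^2ds,
\]
where $\phi>0$ on $(0,T_0)\setminus\Sigma_0$ and $\phi=0$ elsewhere. The function $\ell$ is affine on each component of this open set. Take $\phi$ to be a sum of bump functions, one for each component, with sufficiently small heights. Then the weights $\phi$, $\phi\ell$ and $\phi\ell^2$ are of class $C^\infty$.

Let $t<T_0$. A control of cost zero satisfies $u=-X/\ell$ on $(t,t+\ell(t))$, so it equals $-x/\ell(t)$ there. The state then reaches zero, and the control can be continued by zero. For $t\ge T_0$ the zero control is optimal. The problem is thus open-loop solvable. Taking $d=0$, we have on $[0,T_0)$
\[
\varpi=\frac1\ell,\qquad Z=\frac{\ell}{\ell+2},\qquad\Th^*=-\frac1\ell .
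\]
Since $Z=1$ on $[T_0,T]$, it follows that $\Sigma=\Sigma_0$.

Now let $h_k=c/(k\log^2(k+1))$, $k\ge1$, with $c$ chosen so that $\sum_kh_k=T$. Let $\Sigma_0$ consist of $T$ and the partial sums of this series. For every $p\in(0,1)$,
\[
\int_0^T|\Th^*Z^p|^2ds\ge(T+2)^{-2p}\sum_k\int_0^{h_k}r^{2p-2}dr=\infty .
\]
\end{example}

The second example is solvable from all but countably many initial times. Yet every strategy with deterministic gain that has optimal outcomes from time $0$ also has a non-optimal one. So the consistency condition in Theorem \ref{main}(ii) cannot be dropped, and no other choice of deterministic gain avoids the need for a selection.

\begin{example}\label{ex3}
Take one regime, $T=1$, $n=2$ and $m=1$. For $k\ge1$ put $s_k=1-2^{-k}$ and $h_k=(s_{k+1}-s_k)/2$. Let $\phi(s)=\inf_k|s-s_k|$. Consider
\[
dX_1=\one_{\{\dot\phi<0\}}u\,ds,\qquad dX_2=u\,ds+\one_{\{\dot\phi>0\}}\phi X_1\,dW,
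\]
\[
J=\E\Big[X_1(1)^2+\int_t^1(\phi u-\dot\phi X_2)^2ds\Big].
\]
Put $Y=X_2/\phi$ where $\phi>0$. The running cost vanishes exactly when $u=\dot\phi Y$, and then $dY=\one_{\{\dot\phi>0\}}X_1dW$ away from the points $s_k$. Write $\xi_k=X_1(s_k)$. On $(s_k,s_{k+1})$, the processes with zero running cost are given by
\begin{gather}
Y(s)=a_k+\xi_k\big(W(s\wedge(s_k+h_k))-W(s_k)\big),\notag\\
X(s)=(\xi_k,0)+Y(s)\big(-(s-s_k-h_k)^+,\ \phi(s)\big),\label{line}
\end{gather}
where $a_k\in L^2(\cF_{s_k})$ can be chosen freely. In particular,
\begin{equation}\label{rec}
\xi_{k+1}=\xi_k-h_ka_k-h_k\xi_k\big(W(s_k+h_k)-W(s_k)\big).
\end{equation}

\emph{Solvability.} Choose $a_k=\xi_k/h_k$. Then $\E\xi_{k+1}^2=h_k^3\,\E\xi_k^2$, and the energy of $u$ on $(s_k,s_{k+1})$ is at most $4h_k^{-1}\E\xi_k^2$. These energies are summable, and $X_1(1)=0$. So the minimal cost zero is attained from every $(t,x)$ with $t<1$ and $t\notin\{s_k\}$.

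\emph{The gain is forced.} Let $(\Th,v)$, with $\Th$ deterministic, have an optimal outcome from $(0,x)$ for every $x$. Let $X$ be the difference of the corresponding solutions from $x=(1,0)$ and $x=0$. It has cost zero and control $\Th X$. On $[0,s_1]$ it equals $(1,0)$, so $\xi_1=1$. By \eqref{rec} and induction, $\xi_k\ne0$ almost surely for all $k$. For $s\in(s_k,s_{k+1})$, the variable $Y(s)$ is therefore a nondegenerate Gaussian given $\cF_{s_k}$. By \eqref{line}, the support of $X(s)$ spans $\R^2$. Since $\Th X=\dot\phi X_2/\phi$, we conclude that $\Th=(0,\dot\phi/\phi)$ a.e.\ on $(s_1,1)$.

\emph{A non-optimal solution.} Let $\tilde X$ be the process with zero running cost from $(1,0)$ for which all $a_k=0$. By \eqref{rec}, its sequence $(\xi_k)$ is an $L^2$-bounded martingale with mean one. Its control has energy at most $\sum_k2h_k^2\,\E\xi_k^2<\infty$. This control equals $\Th\tilde X$, because $\tilde X=X$ on $[0,s_1]$ and $\Th$ is forced afterwards. Add $\tilde X$ to the optimal solution from the origin. The sum solves the closed-loop system from $(1,0)$, and its cost is $\E\tilde X_1(1)^2\ge1$.

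By Theorem \ref{global}(i), this problem is not solvable at all initial pairs. It lies outside the scope of \cite{WSY,WLX}, while Theorems \ref{main} and \ref{fixed}(i) apply to it.
\end{example}

\section{Conclusions}

For a convex stochastic LQ problem satisfying (H1) and (H2), solvability can be characterized one initial pair at a time by a single feedback, through the consistent solutions of its closed-loop system. The gain obeys a weighted $L^2$ bound that does not depend on the cost. Example \ref{ex3} shows that the closed-loop system may also have non-optimal solutions. For regime switching problems that are solvable at all initial pairs, this cannot happen. In that case the set $\Sigma$, which is determined by the regularized Riccati and Lyapunov equations, decides whether a locally square-integrable optimal gain exists.

\end{document}
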